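\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Continuous Instruments with Treatment-Induced Selection:\\ Identification Results for Monotone Nonparametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
Selecting a sample on the treatment biases the instrumental variables (IV) estimator. Elwert and Segarra [2020] computed this bias in linear models with constant effects and normal errors. This paper asks when the causal effect can be recovered from the selected sample alone, without any of those three assumptions. We require instead a continuous instrument, treatment and outcome, smooth densities, and smooth structural equations that are each strictly increasing in one scalar error. The selection probability is unknown, and is smooth where it is positive.

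There are four main results. First, under selection on treatment and outcome, an error distribution guarantees identification of every sampled unit's marginal causal effect if and only if its density nowhere has the form $f_1(u)f_2(v)H(\alpha(u)-\gamma(v))$. Normal errors have this form, and correlated Student errors do not. A parallel criterion covers selection on treatment alone. Second, under the first criterion the effect at a dense set of sampled points solves a small linear system, which gives a consistent estimator. Third, for generic error distributions, identification survives selection on a bounded number of unknown indices that involve the errors themselves. Fourth, for generic first stages, the effect is identified under selection on treatment and outcome whenever the errors are nowhere locally independent, even if they are normal.
\end{quote}

\section{Introduction}

An instrumental variable (IV) identifies a causal effect because it is independent of the unobserved causes of treatment and outcome. That independence rarely survives when the treatment helps to decide who enters the sample. The treatment is a common effect of the instrument and the confounders, and selecting on it makes them dependent (Pearl 2000). Studies of survivors, volunteers, and recipients of particular therapies all face this problem (Swanson et al.\ 2015; Hughes et al.\ 2019).

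Elwert and Segarra [2020] call the problem \emph{treatment-induced selection} and compute its bias exactly in linear models with constant effects and normal errors. Their formulas serve an analyst who never sees the excluded units, cannot estimate selection probabilities, and so has no consistent estimator. This leaves a basic question open. Must such an analyst settle for a sensitivity analysis, or does the selected sample itself determine the causal effect?

Earlier work stops short of an answer for two reasons. First, the standard corrections use information from outside the selected sample. They need data on excluded units or on selection rates (Lee 1994; Das et al.\ 2003; Canan et al.\ 2017; Gkatzionis et al.\ 2022), or the population distribution of an auxiliary variable (D'Haultf\oe uille 2010). The theory of nonparametric triangular models (Chesher 2003; Imbens and Newey 2009; Torgovitsky 2015; D'Haultf\oe uille and F\'evrier 2015) likewise starts from the population distribution of treatment given the instrument, which selection distorts. Second, the closest results that use only selected data concern other models. Evans and Didelez [2015] recover generic distributions of finite-valued variables from marginal constraints. Zhang et al.\ [2016] recover additive-noise regressions under selection on the outcome, without confounding.

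This paper makes two contributions. First, we derive a restriction of the nonparametric IV model that survives selection on treatment and outcome. Second, we determine when the selected sample identifies the causal effect. We work in the smooth triangular model with continuous variables and one monotone error per equation. Effects may be nonlinear and may differ across units. No feature of the population or of the selection rule is assumed known, beyond the variables on which selection depends and how they may interact.

The results show that the linear normal model is unusually unfavorable. When selection depends on treatment and outcome, we characterize exactly the error distributions that guarantee identification. The exceptions form one explicit family, which contains the normal distribution. Outside this family, an arbitrarily short range of instrument values and an arbitrarily narrow sampling window suffice to identify effects within the window. Inside it, a generic first stage restores identification, provided that the errors are nowhere locally independent. For generic errors, we can also allow selection on indices of the unobservables.

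Section \ref{sec:model} states the model, and Section \ref{sec:iv} recalls how an instrument identifies it without selection. Section \ref{sec:qual} describes the selection rules and the restriction that they preserve. Section \ref{sec:quant} gives the identification results, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Causal Model}\label{sec:model}

Let $Z$ be the instrument, $T$ the treatment, and $Y$ the outcome. Figure \ref{fig:model} shows the data-generating model. The errors $V$ and $U$ are scalar and unobserved, and their dependence represents confounding. The indicator $R$ equals one for units in the sample.

\begin{figure}[h]
\centering
\begin{minipage}{0.5\linewidth}\centering
\begin{tikzpicture}
\node (z) at (0,0) {$Z$}; \node (t) at (2,0) {$T$}; \node (y) at (4,0) {$Y$};
\node (v) at (2,1.3) {$V$}; \node (u) at (4,1.3) {$U$}; \node (r) at (3,-1.2) {$R$};
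\draw[-latex] (z)--(t); \draw[-latex] (t)--(y); \draw[-latex] (v)--(t);
\draw[-latex] (u)--(y); \draw[-latex] (t)--(r); \draw[-latex] (y)--(r);
\draw[latex-latex,dashed] (v) to[bend left] (u);
\end{tikzpicture}
\end{minipage}%
\begin{minipage}{0.4\linewidth}
\begin{align*} T&=h(Z,V)\\ Y&=g(T,U) \end{align*}
\end{minipage}
\caption{The triangular IV model, shown with selection on treatment and outcome.}
\label{fig:model}
\end{figure}

``Smooth'' means infinitely differentiable, and the subscripts $t,y,z,u,v$ denote partial derivatives. Rectangles and boxes are open products of intervals. Every model, whether true or merely a candidate, satisfies three assumptions.
\begin{description}
\item[M1:] $Z$ is independent of $(U,V)$ and has a smooth positive density $f_Z$ on an open interval. The pair $(U,V)$ has a smooth positive density $f$ on $\R^2$.
\item[M2:] The functions $g$ and $h$ are smooth. Each $g(t,\cdot)$ and each $h(z,\cdot)$ maps $\R$ onto $\R$ with a positive derivative.
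\item[M3:] $h_z\neq0$ on a dense set.
\end{description}
Assumption M3 is relevance. Assumption M2 is rank preservation in both equations, as in Torgovitsky [2015]. It lets us solve for the errors, $U=u(T,Y)$ and $V=v(T,Z)$. The errors have no natural scale, so we may relabel either one by a smooth increasing bijection with a smooth inverse.

The object of interest is the marginal causal effect for a unit with treatment $t$ and outcome $y$. Together with the effect of the instrument on treatment, it is
\begin{equation}\label{eq:effects}
\beta(t,y)=g_t\big(t,u(t,y)\big)=-\frac{u_t}{u_y},\qquad
\pi(t,z)=h_z\big(z,v(t,z)\big)=-\frac{v_z}{v_t}.
\end{equation}
Solving $dy/dt=\beta(t,y)$ from a unit's observed values traces out its whole dose-response curve. The baseline model of Elwert and Segarra is the case of linear $g$ and $h$ with normal variables, in which $\beta$ and $\pi$ are constants.

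Write $w=\log f$. We call the errors \emph{confounded} if $w_{uv}\neq0$ on a dense set. Equivalently, $f$ is not a product of a function of $u$ and a function of $v$ on any rectangle.

\section{Instrumental Variables}\label{sec:iv}

Let $C(u|v)$ be the distribution function of $U$ given $V=v$. In the population, the distribution function of $Y$ given $(T,Z)$ is $F(y|t,z)=C\big(u(t,y)\,|\,v(t,z)\big)$. When $C$ is smooth, define
\[
q=-F_t/F_y,\qquad d=-F_z/F_y.
\]
These are the slopes, in $t$ and in $z$, of the quantile regression of $Y$ on $(T,Z)$.

Where $\pi\neq0$, consider the derivative
\[
D=\partial_t+\beta\,\partial_y+\pi^{-1}\partial_z.
\]
It follows a single unit as the instrument raises its treatment. The unit's errors do not change, so $Du=Dv=0$ and hence $DF=0$. This gives the formula of Chesher [2003]:
\begin{equation}\label{eq:chesher}
\beta(t,y)=q(t,y,z)+\frac{d(t,y,z)}{\pi(t,z)}.
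\end{equation}
Without selection, $\pi$ is the slope of the quantile regression of $T$ on $Z$, and \eqref{eq:chesher} identifies $\beta$. Selection on treatment distorts that first-stage regression. Selection on the outcome also distorts $q$ and $d$.

\section{Identification under Selection: Qualitative Analysis}\label{sec:qual}

The analyst observes only the distribution of $(Z,T,Y)$ given $R=1$. Let $s$ be the probability that $R=1$ given $(Z,T,Y)$, and assume $\Pr(R=1)>0$. The observed density is
\begin{equation}\label{eq:density}
p(z,t,y)\;\propto\; s(z,t,y)\,f_Z(z)\,f(u,v)\,u_y\,v_t .
\end{equation}
Some restriction on $s$ is needed, since on a bounded box an unrestricted $s$ can turn any model's density into any other's. We consider four nested classes of selection rules.
\begin{description}
\item[Treatment alone:] $s=s(t)$.
\item[Treatment and outcome:] $s=s(t,y)$.
\item[Separable:] $s=s_1(t,y)\,s_2(t,z)$.
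\item[$m$ indices:] $s=s_1(t,y)\,s_2(t,z)\prod_{j=1}^m\sigma_j\big(t,\ \phi_j(t,y)+\chi_j(t,z)\big)$, with $\phi_j,\chi_j$ smooth.
\end{description}
All of these functions are unknown. Each of $s,s_1,s_2,\sigma_j$ is smooth and positive on an open set and zero elsewhere. This allows both gradual attrition and hard truncation. We call a point \emph{sampled} if \eqref{eq:density} is positive there.

\begin{definition}
The effect $\beta$ is \emph{identified} within a class of selection rules if every model with a rule in that class that yields the same observed distribution has the same $\beta(t,y)$ at all sampled points.
\end{definition}

The competing models may differ from the true one in $g$, $h$, $f$, $f_Z$ and $s$. The identifying conditions below are imposed on the true model only.

Odds ratios are known to withstand selection that acts on each variable separately (Didelez et al.\ 2010; Bareinboim and Pearl 2012; Gkatzionis et al.\ 2023). In \eqref{eq:density}, under a separable rule, the only factor that involves both $y$ and $z$ is $f(u,v)$. At each treatment level, the local odds ratio between $Y$ and $Z$ (Holland and Wang 1987) therefore displays the dependence between $U$ and $V$. Different treatment levels display the \emph{same} pattern of dependence, with the two axes relabeled. The causal effect is the speed at which the pattern moves along the outcome axis. Proposition \ref{prop:identity} makes this precise. Write $L=\log p$.

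\begin{proposition}\label{prop:identity}
Assume M1--M3 and separable selection.
\begin{enumerate}
\item[(a)] On any sampled box where $\pi\ne0$, there are smooth functions $A$ and $B$ such that
\begin{equation}\label{eq:identity}
L_t+\beta(t,y)\,L_y+\frac{L_z}{\pi(t,z)}=A(t,y)+B(t,z).
\end{equation}
\item[(b)] Suppose that smooth functions $\tilde\beta(t,y)$, $\tilde\pi(t,z)\neq0$, $\tilde A$ and $\tilde B$ satisfy \eqref{eq:identity} near a sampled point. Then, for some box around that point, a model with separable selection has effects $\tilde\beta$ and $\tilde\pi$ on the box and reproduces the observed distribution restricted to the box.
\end{enumerate}
\end{proposition}

Equation \eqref{eq:identity} takes the place of the usual IV moment condition. It is linear in the unknowns $\beta$, $1/\pi$, $A$ and $B$, and its coefficients are observable. By part (b), it exhausts the local information in the data under separable selection.

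The picture of a moving pattern also shows what can go wrong. One cannot see a striped pattern slide along its own stripes. The next section describes which error distributions are ``striped'' in this sense.

\section{Identification under Selection: Quantitative Analysis}\label{sec:quant}

We take the selection rules in order of increasing generality, and then return to normal errors and to the role of a continuous instrument.

\subsection{Selection on Treatment Alone}\label{sec:treat}

In this subsection, we assume in addition that $C$ and the density $f_V$ of $V$ are smooth in every model. Selection on treatment leaves $F$ unchanged, so \eqref{eq:chesher} holds with observable $q$ and $d$.

\begin{definition}
The errors have \emph{shift form} on an open interval $J$ if
\[
C_v(u|v)/C_u(u|v)=-a(u)\,c(v)\qquad\text{for all }u\in\R,\ v\in J,
\]
where $a$ and $c$ are smooth, $a$ is not identically zero, and $c$ has no zeros.
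\end{definition}

The main example is a transformation model, $\alpha(U)=\gamma(V)+\varepsilon$, with $\varepsilon$ independent of $V$ and $\alpha',\gamma'\neq0$. The ratio of derivatives is a familiar tool for such models (Horowitz 1996). Correlated normal errors have shift form.

\begin{proposition}\label{prop:treat}
Fix an error distribution with smooth $C$ and $f_V$, and assume M1--M3.
\begin{enumerate}
\item[(a)] If the errors have shift form on no interval, then $\beta$ is identified under selection on treatment alone, for every $g$, $h$, $f_Z$ and $s$. The same holds for rules $s(t,z)$.
\item[(b)] If they have shift form on some interval, then for every $g$ there are $h$, $f_Z$ and $s(t)$ for which $\beta$ is not identified under selection on treatment alone.
\end{enumerate}
\end{proposition}

Identification can be made explicit. The left side of \eqref{eq:chesher} does not depend on $z$, and $\pi$ does not depend on $y$. Fix $t$, choose two outcome values and two sampled instrument values, and write $q_{ij}=q(t,y_i,z_j)$ and $d_{ij}=d(t,y_i,z_j)$. Equating the right sides at $z_1$ and $z_2$ gives two linear equations for $1/\pi(t,z_1)$ and $1/\pi(t,z_2)$. Hence
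\begin{equation}\label{eq:closed}
\beta(t,y)=q(t,y,z_1)+d(t,y,z_1)\,
\frac{(q_{12}-q_{11})\,d_{22}-(q_{22}-q_{21})\,d_{12}}{d_{11}d_{22}-d_{12}d_{21}}
\end{equation}
whenever the denominator is nonzero. The first stage is thus recovered from the outcome regression. In the linear normal model, $d$ is constant and the denominator vanishes.

Under further conditions, the selected sample also reveals who is missing.

\begin{corollary}\label{cor:pop}
In Proposition \ref{prop:treat}(a), let selection depend on treatment alone, with $s>0$ everywhere. Suppose that the errors are confounded and that $\pi$ is not of the form $\pi_1(t)\pi_2(z)$ on any rectangle. Then $s$ is identified up to a constant factor, and the population distribution of $(Z,T,Y)$ is identified.
\end{corollary}

\subsection{Selection on Treatment and Outcome}

Selection often occurs after the outcome has developed. Then no regression in the selected sample need retain its population meaning, but \eqref{eq:identity} still holds.

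\begin{definition}
The errors have \emph{index form} on a rectangle if, on that rectangle,
\[
f(u,v)=f_1(u)\,f_2(v)\,H\big(\alpha(u)-\gamma(v)\big),
\]
where all five functions are smooth, $f_1$, $f_2$ and $H$ are positive, and $\alpha'$ and $\gamma'$ have no zeros.
\end{definition}

This property is unaffected by relabeling the errors, so it concerns only their copula. Proposition \ref{prop:main} is the central result of the paper.

\begin{proposition}\label{prop:main}
Fix an error distribution, and assume M1--M3.
\begin{enumerate}
\item[(a)] If the errors have index form on no rectangle, then $\beta$ is identified under separable selection, for every $g$, $h$, $f_Z$ and $s$. In particular, it is identified under selection on treatment and outcome.
\item[(b)] If they have index form on some rectangle, then for every $g$ there are $h$, $f_Z$ and $s(t,y)$ for which $\beta$ is not identified under selection on treatment and outcome.
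\end{enumerate}
\end{proposition}

Part (a) places no limit on the severity of truncation. It does not use units whose selection is nearly certain, and it requires no variable that shifts selection alone.

\begin{corollary}\label{cor:student}
Bivariate normal errors have index form. Bivariate Student errors with nonzero correlation parameter have index form on no rectangle, whatever the degrees of freedom. With such Student errors and M1--M3, $\beta$ is identified under separable selection.
\end{corollary}

Errors with a smooth Archimedean copula also have index form, as do independent errors. The most convenient textbook specifications are therefore among those without a guarantee. The case of independent errors shows that confounding helps here, since it supplies the pattern whose movement reveals the effect.

The argument also covers an observed, unconfounded mediator $M$. Suppose that $Y=g(T,M,U)$, that $M$ is independent of $(Z,U,V)$ given $T$ with a smooth conditional density, and that selection depends on $(T,M,Y)$. At a fixed value of $M$, its density given $T$ is one more factor of $s$ in \eqref{eq:density}. Part (a), whose proof does not use the bound $s\le1$, then identifies the direct effect of treatment.

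To estimate $\beta$, fix $t$ and evaluate \eqref{eq:identity} on a grid of points $(y_i,z_j)$:
\begin{equation}\label{eq:system}
\beta_i\,L_y(z_j,t,y_i)+r_j\,L_z(z_j,t,y_i)-A_i-B_j=-L_t(z_j,t,y_i),\qquad B_1=0.
\end{equation}
The unknowns are $\beta_i$, $r_j$, $A_i$ and $B_j$.

\begin{proposition}\label{prop:est}
Under the conditions of Proposition \ref{prop:main}(a), fix $t$ and a sampled rectangle of values $(y,z)$ on which $L_{yz}\neq0$. Such rectangles exist around a dense set of sampled points. Let $y_1$ be any outcome value in the rectangle.

There is a grid of at most five outcome values, including $y_1$, and five instrument values on which \eqref{eq:system} has a unique solution. The same is true of every sufficiently fine finite grid. The solution has $\beta_i=\beta(t,y_i)$.

Fix such a grid and an integer $k\ge2$. From $n$ independent selected observations, estimate $p$ with a smooth, compactly supported kernel of order $k$ and bandwidth $n^{-1/(2k+5)}$. Then the least-squares solution of the estimated system satisfies
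\[
\hat\beta_1-\beta(t,y_1)=O_p\big(n^{-k/(2k+5)}\big).
\]
\end{proposition}

The estimator uses no parametric model for selection or for either structural equation. Its precision will deteriorate as the errors approach index form, because the linear system then approaches singularity.

\subsection{Selection on Treatment and the Unobservables}

Elwert and Segarra find bias hardest to predict when the selection variable has unobserved causes in common with treatment or outcome. Since $U$ and $V$ are functions of $(T,Y)$ and $(T,Z)$, a rule with one index covers
\[
R=\mathbf 1\{\phi(T,U)+\chi(T,V)+\varepsilon_S\ge0\},
\]
where $\phi$ and $\chi$ are unknown smooth functions and $\varepsilon_S$ is independent noise with an unknown smooth distribution. The truncation probabilities in all four of their graphs are of this type, with a linear index. Rules with $m$ indices allow several such stages.

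We say that a function of two variables \emph{avoids} a polynomial $P$ if $P$, evaluated at the function's derivatives of orders $1$ to $N$, is nonzero on a dense set. For $P\neq0$, this is a generic property in the following sense. Take any smooth function $w$ and any smooth positive function $\omega$, however small. Then $w+r\omega$ avoids $P$ for almost every polynomial $r$ of degree at most $N$. Indeed, at each rational point the map from $r$ to these derivatives is affine and onto, so only a null set of polynomials is excluded there.

\begin{proposition}\label{prop:index}
For each $m$ there is a nonzero polynomial $P_m$, depending only on $m$, with the following property. If M1--M3 hold and $\log f$ avoids $P_m$, then $\beta$ is identified under selection with $m$ indices, for every $g$, $h$, $f_Z$ and $s$.
\end{proposition}

The reason is a difference in dimension. At a fixed treatment level, the effects and the selection rule involve only functions of one variable, whereas $f$ is a function of two. A wrong effect could be concealed only if $f$ solved a differential equation built from a fixed number of functions of one variable. We rule this out with the counting argument that goes back to Hilbert's [1902] thirteenth problem. The argument proves that $P_m$ exists but gives no convenient formula for it.

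\subsection{Normal Errors and the First Stage}

Errors of index form do not guarantee identification, but they need not prevent it. If selection depends only on treatment and outcome, then the term $B$ in \eqref{eq:identity} is tied to the first stage. This is a second source of information.

\begin{proposition}\label{prop:first}
There is a universal nonzero polynomial $P$ with the following property. If M1--M3 hold, the errors are confounded, and the inverse first stage $v(t,z)$ avoids $P$, then $\beta$ is identified under selection on treatment and outcome, for every $g$, $f_Z$ and $s$.
\end{proposition}

With confounded errors and selection on treatment and outcome, identification can therefore fail only if the errors and the first stage are both exceptional. The next result gives an explicit example for selection on treatment alone.

\begin{corollary}\label{cor:normal}
In the setting of Section \ref{sec:treat}, let $(U,V)$ be standard bivariate normal with correlation $\rho\neq0$. Let $Z$ be bounded and
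\[
T=\pi_0Z+(1+\lambda Z)V,\qquad \pi_0\neq0,\quad 1+\lambda Z>0.
\]
For every $g$ and every $s(t)$, the effect $\beta$ is identified under selection on treatment alone if and only if $\lambda\ne0$.
\end{corollary}

With a linear first stage and normal errors, an analyst who does not know the selection rule thus needs further assumptions or a sensitivity analysis. An interaction of any size between the instrument and the first-stage error identifies the effect, even though the analyst does not know the form of the first stage.

\subsection{Discrete Instruments}

The guarantees above cannot be extended to instruments with finitely many values.

\begin{proposition}\label{prop:discrete}
Let $Z$ take finitely many values, and otherwise let M1 and M2 hold. Suppose that selection depends on treatment alone and is zero outside a bounded interval. Then, whatever the error distribution, every outcome equation satisfying M2 is compatible with the observed distribution.
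\end{proposition}

The analyst cannot exclude an instrument so strong that its different values bring entirely different types of units into the sampling window. Nearby values of a continuous instrument always bring in overlapping types.

\section{Conclusion}\label{sec:conc}

We have asked whether treatment-induced selection can be corrected without information on the excluded units. For smooth triangular models with continuous variables and one monotone error per equation, three conclusions follow.

First, selection on treatment and outcome leaves a restriction that is linear in the causal effect. It identifies the marginal effect for every sampled unit unless the errors somewhere have index form. That exception is exact, in the sense that every such error distribution admits a design in which identification fails.

Second, the lack of a consistent estimator in the linear normal model with an unknown selection rule is not typical. With confounded errors, a generic change in either the error distribution or the first stage restores identification under selection on treatment and outcome.

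Third, selection on unobservables need not be fatal. For generic errors, the effect remains identified when selection acts through a bounded number of indices.

These conclusions rest on rank preservation in both equations, which is a substantive assumption. They concern effects at sampled values of treatment and outcome, and population averages need more, as in Corollary \ref{cor:pop}. We have given an estimator only under the conditions of Proposition \ref{prop:main}(a), and we do not claim that its rate is optimal. Near the linear normal model the identifying information will be weak, and bias formulas will remain useful there.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bareinboim, E., and J. Pearl. 2012. Controlling selection bias in causal inference. \emph{Proceedings of AISTATS}.

Canan, C., C. Lesko, and B. Lau. 2017. Instrumental variable analyses and selection bias. \emph{Epidemiology} 28.

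Chesher, A. 2003. Identification in nonseparable models. \emph{Econometrica} 71.

Das, M., W. K. Newey, and F. Vella. 2003. Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70.

D'Haultf\oe uille, X. 2010. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154.

D'Haultf\oe uille, X., and P. F\'evrier. 2015. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.

Didelez, V., S. Kreiner, and N. Keiding. 2010. Graphical models for inference under outcome-dependent sampling. \emph{Statistical Science} 25.

Elwert, F., and E. Segarra. 2020. Instrumental variables with treatment-induced selection: Exact bias results. arXiv:2005.09583.

Evans, R. J., and V. Didelez. 2015. Recovering from selection bias using marginal structure in discrete models. \emph{UAI Workshop on Advances in Causal Inference}.

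Gkatzionis, A., S. R. Seaman, R. A. Hughes, and K. Tilling. 2023. Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568.

Gkatzionis, A., E. J. Tchetgen Tchetgen, J. Heron, K. Northstone, and K. Tilling. 2022. Using instruments for selection to adjust for selection bias in Mendelian randomization. arXiv:2208.02657.

Hilbert, D. 1902. Mathematical problems. \emph{Bulletin of the American Mathematical Society} 8.

Holland, P. W., and Y. J. Wang. 1987. Dependence function for continuous bivariate densities. \emph{Communications in Statistics: Theory and Methods} 16.

Horowitz, J. L. 1996. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64.

Hughes, R. A., N. M. Davies, G. Davey Smith, and K. Tilling. 2019. Selection bias when estimating average treatment effects using one-sample instrumental variable analysis. \emph{Epidemiology} 30.

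Imbens, G. W., and W. K. Newey. 2009. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.

Lee, L.-F. 1994. Semiparametric instrumental variable estimation of simultaneous equation sample selection models. \emph{Journal of Econometrics} 63.

Pearl, J. 2000. \emph{Causality}. Cambridge University Press.

Swanson, S. A., J. M. Robins, M. Miller, and M. A. Hern\'an. 2015. Selecting on treatment: A pervasive form of bias in instrumental variable analyses. \emph{American Journal of Epidemiology} 181.

Torgovitsky, A. 2015. Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83.

Zhang, K., J. Zhang, B. Huang, B. Sch\"olkopf, and C. Glymour. 2016. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. \emph{Proceedings of UAI}.

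\endgroup

\section{Appendix}

Tildes mark a competing model with the same observed distribution as the true one. The sampled regions of the two models are open and differ by a null set. On their intersection, both densities are continuous and therefore equal.

Call a box \emph{regular} if it is sampled in both models and $\pi\tilde\pi\neq0$ on it. By M3, the regular boxes cover a dense subset of the sampled region. Since $\beta$ and $\tilde\beta$ are continuous, it suffices to prove that they agree on regular boxes.

On a regular box, let $\tilde D=\partial_t+\tilde\beta\partial_y+\tilde\pi^{-1}\partial_z$. This operator annihilates $\tilde u$ and $\tilde v$. It maps functions of $(t,y)$ to functions of $(t,y)$, and functions of $(t,z)$ to functions of $(t,z)$. By \eqref{eq:effects},
\begin{equation}\label{eq:ab}
a:=\tilde Du=(\tilde\beta-\beta)\,u_y,\qquad
b:=\tilde Dv=(\tilde\pi^{-1}-\pi^{-1})\,v_z .
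\end{equation}
Identification amounts to $a=0$. Because $u_y$ and $v_z$ are nonzero, $(t,u,v)$ are coordinates on the box. At fixed $t$, functions of $y$ are functions of $u$, and functions of $z$ are functions of $v$.

\subsection{Proof of the Surviving Restriction (Proposition \ref{prop:identity})}

\begin{proof}
(a) By \eqref{eq:density},
\begin{equation}\label{eq:logp}
L=w(u,v)+G_1(t,y)+G_2(t,z),
\end{equation}
where $G_1=\log(s_1u_y)$ and $G_2=\log(s_2f_Zv_t)$ up to a constant. Apply $D$ and use $Du=Dv=0$.

(b) Let $(z_0,t_0,y_0)$ be the point. Extend $\tilde\beta$ and $\tilde\pi$ from a smaller neighborhood to smooth bounded functions on $\R^2$, keeping $\tilde\pi$ nonzero. Let $\tilde g(\cdot,u)$ solve $dy/dt=\tilde\beta$ with value $u$ at $t_0$. Let $\tilde h(\cdot,v)$ solve $dt/dz=\tilde\pi$ with value $v$ at $z_0$. These functions satisfy M2 and M3.

In the local coordinates $(t,\tilde u,\tilde v)$, the operator $\tilde D$ is differentiation in $t$. Integrating $\tilde A$ and $\tilde B$ gives functions $\tilde G_1(t,y)$ and $\tilde G_2(t,z)$ with $\tilde D(L-\tilde G_1-\tilde G_2)=0$. Near the point, $L-\tilde G_1-\tilde G_2$ is therefore a function of $(\tilde u,\tilde v)$. Choose a smooth positive density $\tilde f$ that is locally proportional to its exponential, and let $\tilde f_Z$ be normal. Finally, take $\tilde s_1\propto e^{\tilde G_1}/\tilde u_y$ and $\tilde s_2\propto e^{\tilde G_2}/(\tilde f_Z\tilde v_t)$ on the projections of a small box, and zero elsewhere. Both are bounded, so they can be scaled to be probabilities. By \eqref{eq:density}, the resulting density is proportional to $p$ on the box.
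\end{proof}

\subsection{Proofs of the Two Criteria (Propositions \ref{prop:treat} and \ref{prop:main})}

The homogeneous version of \eqref{eq:identity} is
\begin{equation}\label{eq:sym}
a(u)\,w_u(u,v)+b(v)\,w_v(u,v)=A(u)+B(v).
\end{equation}

\begin{lemma}\label{lem:index}
If \eqref{eq:sym} has a smooth solution on a rectangle with $a$ or $b$ not identically zero, then $e^w$ has index form on a smaller rectangle. Conversely, index form on a rectangle gives a smooth solution there with $a$ and $b$ nonzero.
\end{lemma}

\begin{proof}
Both properties are symmetric in $u$ and $v$. After shrinking the rectangle, we may thus assume that $a$ has no zeros and that $b$ either has no zeros or is identically zero. Let $\alpha'=1/a$ and $A_*'=A/a$.

If $b$ has no zeros, let $\gamma'=1/b$ and $B_*'=B/b$. In the coordinates $(\alpha,\gamma)$, equation \eqref{eq:sym} reads $(\partial_\alpha+\partial_\gamma)(w-A_*-B_*)=0$. So $w-A_*-B_*$ is a function of $\alpha-\gamma$.

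If $b=0$, integration in $u$ gives $w=A_*(u)+\alpha(u)B(v)+B_*(v)$ for some smooth $B_*$. If $B$ is constant, this is index form with constant $H$. Otherwise, shrink the rectangle so that $B'\neq0$, and use $2\alpha B=\alpha^2+B^2-(\alpha-B)^2$ with $\gamma=B$.

For the converse, take $a=1/\alpha'$ and $b=1/\gamma'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(a) On a regular box, \eqref{eq:logp} holds for both models. Equate the two expressions and apply $\tilde D$. The term $\tilde w(\tilde u,\tilde v)$ is annihilated, which leaves
\[
a\,w_u+b\,w_v=\tilde D(\tilde G_1-G_1)+\tilde D(\tilde G_2-G_2).
\]
At each fixed $t$ this is \eqref{eq:sym}. By Lemma \ref{lem:index}, $a=0$.

(b) Changing the signs of both $\alpha$ and $\gamma$ if necessary, assume $\gamma'>0$. After shrinking the rectangle and relabeling the errors, we have
\[
f(u,v)=f_1(u)f_2(v)H(\iota u-v)\quad\text{near }(0,0),\qquad \iota\in\{1,-1\}.
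\]
Choose $c_0\in(0,f_2(0))$. Solve $\psi'=c_0/(f_2(\psi)-c_0)$ near zero with $\psi(0)=0$, and extend $\psi$ to a smooth bijection of $\R$ with positive derivative. Near zero,
\begin{equation}\label{eq:psi}
f_2(\psi)\,\psi'=c_0\,(\psi'+1).
\end{equation}
Let the true first stage be $T=Z+\psi^{-1}(V)$, so that $v=\psi(t-z)$. Let $Z$ be uniform on $(-\eta,\eta)$. Let $s$ be the indicator of the set where $|t|<\eta$ and $|u(t,y)|<\eta$.

Define a competitor with the same instrument distribution by
\[
\tilde v=v+t,\qquad \tilde u=u+\iota t,\qquad \tilde s\propto s\,f_1(u).
\]
Let $\tilde f$ be a smooth positive density that is proportional to $H(\iota u-v)$ near the origin. This model satisfies M1--M3, and $\tilde s$ is a bounded function of $(t,y)$ for small $\eta$.

We have $\iota\tilde u-\tilde v=\iota u-v$, $\tilde u_y=u_y$, and $\tilde v_t=\psi'+1$. For small $\eta$, equation \eqref{eq:psi} therefore shows that the two densities \eqref{eq:density} coincide. But $\tilde\beta=\beta-\iota/u_y\neq\beta$.
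\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:treat}]
(a) Selection does not depend on $y$, so a regular box may be taken to include all $y\in\R$. On it, $C(u|v)=F=\tilde C(\tilde u|\tilde v)$. Applying $\tilde D$ gives
\begin{equation}\label{eq:cdf}
a\,C_u+b\,C_v=0.
\end{equation}
Fix $t$, so that $u$ ranges over $\R$ and $v$ over an open interval. Suppose that $a(u_0)\neq0$ for some $u_0$. Since $C_u>0$, the function $b$ then has no zeros on this interval. Thus $C_v/C_u=-a(u)/b(v)$, which is shift form. Hence $a=0$.

(b) Relabel $V$ and absorb a sign into $a$, so that $C_v+a(u)C_u=0$ for all $u$ and all $|v|<\eta_0$. Each conditional quantile of $U$ given $V=v$ then solves $du/dv=a(u)$ on $|v|<\eta_0$. Every starting value at $v=0$ is such a quantile. Solutions therefore exist for a uniform time, so the flow $\Phi_k$ of this equation is defined on $\R$ for all $k$. Moreover,
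\begin{equation}\label{eq:flow}
C\big(\Phi_k(u)\,|\,v+k\big)=C(u|v)\qquad\text{if }|v|,\ |v+k|<\eta_0.
\end{equation}

Construct $\psi$ as in \eqref{eq:psi}, with $f_V$ in place of $f_2$. Take $v=\psi(t-z)$, let $Z$ be uniform on $(-\eta,\eta)$, and let $s$ be the indicator of $|t|<\eta$. The competitor has the same $f_Z$, $s$ and $C$. It has
\[
\tilde v=v+t,\qquad \tilde u=\Phi_t(u),
\]
and a smooth positive density $\tilde f_V$ that is constant near zero.

For small $\eta$, the observed densities of $(Z,T)$ agree by \eqref{eq:psi}, and the conditional distributions of $Y$ agree by \eqref{eq:flow}. Since $a(\Phi_t(u))=a(u)\,\partial_u\Phi_t(u)$, we get $\tilde\beta=\beta-a(u)/u_y$. This differs from $\beta$ at some sampled point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:student}]
For normal errors, the only term of $w$ that involves both variables is a multiple of $2uv=u^2+v^2-(u-v)^2$. This gives index form.

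For Student errors, after centering and rescaling, $f$ is proportional to a negative power of $Q=1+u^2-2\rho uv+v^2$, with $0<|\rho|<1$. After rescaling $A$ and $B$, equation \eqref{eq:sym} becomes
\begin{equation}\label{eq:student}
a(u)(u-\rho v)+b(v)(v-\rho u)=\big(A(u)+B(v)\big)\,Q.
\end{equation}
Differentiating three times in $v$ gives
\[
\big[vb-(1+v^2)B\big]'''+\rho u\,\big[2vB-b\big]'''-u^2B'''=0.
\]
Hence $B$, $\,r=b-2vB$ and $v^2B+vr-B$ are polynomials of degree at most two. It follows that $B$ is affine, with slope $B_1$ say, and that $b$ has degree at most two, with coefficient $B_1$ on $v^2$. By symmetry, $A$ is affine with slope $A_1$, and $a$ has degree at most two, with coefficient $A_1$ on $u^2$.

Now \eqref{eq:student} is a polynomial identity. The coefficients of $uv^2$ and $u^2v$ give $A_1=\rho B_1$ and $B_1=\rho A_1$, so both slopes vanish. The constant term then gives $A+B=0$. The coefficients of $u^2$ and $v^2$ show that $a$ and $b$ are constant. Those of $u$ and $v$ give $a=\rho b$ and $b=\rho a$. Thus $a=b=0$, and Lemma \ref{lem:index} excludes index form.
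\end{proof}

\subsection{Proof of the Estimation Result (Proposition \ref{prop:est})}

The solutions $(a,b)$ of \eqref{eq:sym} are the infinitesimal isometries of the indefinite metric $w_{uv}\,du\,dv$. The next lemma is an elementary version of the classical fact that a surface has at most three independent ones.

\begin{lemma}\label{lem:dim}
Let $w_{uv}\neq0$ on a rectangle, and fix $u_1\neq u_2$ and $v_1\neq v_2$ in its sides. For each value of
\[
\xi=\big(b(v_1),\,b(v_2),\,B(v_1),\,B(v_2)\big)\in\R^4,
\]
there are unique functions $(a,b,A,B)$ that satisfy \eqref{eq:sym} on the four lines $u=u_i$ and $v=v_j$. They are smooth and depend linearly on $\xi$. In particular, the solutions on the whole rectangle form a space of dimension at most four.
\end{lemma}

\begin{proof}
For each $u$, the equations at $v_1$ and $v_2$ determine $a(u)$ and $A(u)$, because $w_u(u,v_1)\neq w_u(u,v_2)$. For each $v$, the equations at $u_1$ and $u_2$ then determine $b(v)$ and $B(v)$, because $w_v(u_1,v)\neq w_v(u_2,v)$. At $v_1$ and $v_2$ this returns the given values, since they already satisfy those equations. Smoothness and linearity follow from Cramer's rule.
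\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
By \eqref{eq:logp}, $L_{yz}=w_{uv}u_yv_z$. Product densities have index form, so $w_{uv}\neq0$ on a dense set. With M3, this shows that $L_{yz}\neq0$ on a dense open set of sampled points. At those points $\pi\neq0$. By Proposition \ref{prop:identity}, the true values solve \eqref{eq:system}, once a constant is moved from $B$ to $A$.

At fixed $t$, the function $L$ differs from $w$ only by relabeling and by additive terms in one variable. So $e^L$ has index form on no rectangle. Apply both lemmas to $L$ in the variables $(y,z)$, with $B(z_1)=0$, so that $\xi$ ranges over a space of dimension three.

The residual of \eqref{eq:sym} at any point of the rectangle is a linear function of $\xi$. If all residuals vanish, Lemma \ref{lem:index} gives $a=b=0$, hence $A=B=0$ and $\xi=0$. So there are three points at which zero residuals already force $\xi=0$. Add their coordinates to $y_1,y_2$ and $z_1,z_2$. On the resulting grid, a solution of the homogeneous system is determined by its $\xi$, as in Lemma \ref{lem:dim}, and is therefore zero.

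Thus \eqref{eq:system} has full column rank. This persists under small movements of the grid points. It also persists when rows or columns are added, since their unknowns are determined as in Lemma \ref{lem:dim}. Hence every sufficiently fine grid gives full column rank.

Finally, $p$ is smooth and positive near each grid point. With bandwidth $\ell$, the kernel estimates of $p$ and its first derivatives have bias $O(\ell^k)$ and variance $O(n^{-1}\ell^{-5})$. At full column rank, the least-squares solution is a smooth function of these finitely many estimates. The stated rate follows.
\end{proof}

\subsection{Proofs of the Generic Results (Propositions \ref{prop:index} and \ref{prop:first})}

\begin{lemma}\label{lem:count}
Consider an equation $\partial_1^kW=\Psi$ for a smooth function $W(x_1,x_2)$. Let $\Psi$ be a fixed formula, built by arithmetic operations and composition from the coordinates, finitely many unspecified smooth functions of one variable, and the derivatives $\partial_1^i\partial_2^jW$ with $i<k$ and $i+j\le k$.

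There are an integer $N$ and a nonzero polynomial in the derivatives of $W$ of orders $1$ to $N$, both depending only on the formula, with the following property. The polynomial vanishes at every point near which $W$ solves the equation, with nonzero denominators, for some choice of the unspecified functions.
\end{lemma}

\begin{proof}
Differentiating the equation expresses $\partial_1^{k+i}\partial_2^jW$ through derivatives of $W$ that have no higher total order and fewer differentiations in $x_1$. By induction on the latter number, every derivative of order at most $N$ at the point is a fixed rational function of three kinds of quantities:
\begin{itemize}
\item the two coordinates of the point;
\item the derivatives $\partial_1^i\partial_2^jW$ with $i<k$ and $j\le N$;
\item the derivatives up to order $N$ of each occurrence of an unspecified function, evaluated at its argument.
\end{itemize}
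Only the denominators already in $\Psi$ are needed. The number of these quantities grows linearly in $N$, while there are $N(N+3)/2$ derivatives of orders $1$ to $N$. For large $N$, the rational functions outnumber their variables. They are then algebraically dependent, which gives the polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
On a regular box, equality of the two densities gives
\[
w(u,v)=\tilde w(\tilde u,\tilde v)+K_1(t,y)+K_2(t,z)+\sum_{j=1}^{2m}\Lambda_j\big(t,\ \phi_j(t,y)+\chi_j(t,z)\big).
\]
Here $K_1$ and $K_2$ are smooth, and the $\Lambda_j$ are the signed logarithms of the index factors in the two models. Apply $\tilde D$, fix $t$, and use the coordinates $(u,v)$. Writing $x_j=\phi_j(u)+\chi_j(v)$, we obtain
\[
a(u)w_u+b(v)w_v=A(u)+B(v)+\sum_{j=1}^{2m}\Big\{\partial_1\Lambda_j(t,x_j)+\partial_2\Lambda_j(t,x_j)\big[(\tilde D\phi_j)(u)+(\tilde D\chi_j)(v)\big]\Big\}.
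\]
With $t$ fixed, everything here except $w$ is built from $4+12m$ smooth functions of one variable. Where $a\neq0$, we can solve for $w_u$ and apply Lemma \ref{lem:count} with $k=1$. Let $P_m$ be the resulting polynomial.

If $a\ne0$ anywhere on the box, then $P_m$ vanishes at the derivatives of $w$ throughout a rectangle. This is impossible when $w$ avoids $P_m$.
\end{proof}

The remaining proofs use the factor $f_Zv_t$ in \eqref{eq:density}. On a regular box, let
\[
\delta(z)=\big(\log(\tilde f_Z/f_Z)\big)',\qquad E=\tilde D\log\frac{\tilde f_Z\,\tilde v_t}{f_Z\,v_t}.
\]
Differentiating $v_t+v_z/\pi=0$ in $t$ gives $D\log v_t=-\partial_t\log|\pi|$, and likewise for the competitor. By \eqref{eq:ab}, we have $1/\tilde\pi=(b-v_t)/v_z$ and $\pi/\tilde\pi=1-b/v_t$. Also, $\tilde D=D+(b/v_z)\partial_z$ on functions of $(t,z)$. Therefore
\begin{equation}\label{eq:E}
E=\frac{(b-v_t)\,\delta(z)}{v_z}+\partial_t\log\Big|1-\frac{b}{v_t}\Big|-\frac{b\,v_{tz}}{v_tv_z},
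\end{equation}
where $\partial_t$ is taken at fixed $z$, and $b\neq v_t$.

\begin{proof}[Proof of Proposition \ref{prop:first}]
Suppose that $a\neq0$ somewhere on a regular box. Since the errors are confounded, we can choose a smaller box in the coordinates $(t,u,v)$ on which $a\neq0$ and $w_{uv}\neq0$. Both selection rules depend only on $(t,y)$. Applying $\tilde D$ to the equal log densities therefore gives
\[
a\,w_u+b\,w_v=A(t,y)+E(t,z).
\]
For each $t$, this is a solution of \eqref{eq:sym} on the same rectangle. By Lemma \ref{lem:dim},
\begin{equation}\label{eq:basis}
b=\sum_{i=1}^4\kappa_i(t)\,b_i(v),\qquad E=\sum_{i=1}^4\kappa_i(t)\,B_i(v),
\end{equation}
where $b_i$ and $B_i$ are fixed smooth functions. The $\kappa_i(t)$ are the values of $b$ and $E$ at $v_1$ and $v_2$, so they are smooth too. After shrinking the box, there are two cases.

\emph{Case 1: $b$ has no zeros.} Substitute \eqref{eq:basis} into \eqref{eq:E}. The derivative $v_{tt}$ enters linearly, with the nonzero coefficient $b/\{v_t(v_t-b)\}$. Solving for $v_{tt}$ gives an equation for $v(t,z)$ of the kind in Lemma \ref{lem:count}, with $k=2$.

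\emph{Case 2: $b$ is identically zero.} Then $\partial_vE=a\,w_{uv}\neq0$, while \eqref{eq:E} gives $E=-v_t\delta(z)/v_z$. So $\delta\neq0$ on a smaller box. There,
\[
v_t=-\frac{v_z}{\delta(z)}\sum_{i=1}^4\kappa_i(t)B_i(v),
\]
which is an equation of the kind in Lemma \ref{lem:count}, with $k=1$.

Neither formula depends on the model, apart from its unspecified functions. Let $P$ be the product of the two polynomials. In either case, $P$ vanishes at the derivatives of $v$ on an open set. This is impossible when $v$ avoids $P$.
\end{proof}

\subsection{Remaining Proofs}

Under selection on treatment alone, the observed density of $(Z,T)$ is proportional to $s(t)f_Z(z)f_V(v)v_t$. Equating its logarithm across the two models and applying $\tilde D$ gives
\begin{equation}\label{eq:marg}
b\,(\log f_V)'(v)=\mu(t)+E,\qquad \mu=\big(\log(\tilde s/s)\big)'.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:pop}]
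By Proposition \ref{prop:treat}, $a=0$, so \eqref{eq:cdf} gives $bC_v=0$. Since the errors are confounded, $C_v(\cdot|v)$ is not identically zero for a dense set of $v$. Hence $b=0$.

Equations \eqref{eq:E} and \eqref{eq:marg} now give $\delta(z)=-\mu(t)\pi(t,z)$. If $\mu\neq0$ on an interval, then $\pi$ factorizes on a rectangle, contrary to assumption. So $\mu=0$ on a dense set.

Equality of the densities of $(Z,T)$ at a fixed $z$ shows that $\log(\tilde s/s)$ agrees, wherever $\tilde s>0$, with a smooth function on all of $\R$. That function has derivative zero, and $\tilde s>0$ almost everywhere. Thus $\tilde s$ is a constant multiple of $s$ almost everywhere. The population density is proportional to $p/s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Suppose first that $\lambda\neq0$. Since $C$ is a function of $u-\rho v$, equation \eqref{eq:cdf} gives $a=\rho b$. At fixed $t$, one side depends only on $u$ and the other only on $v$. So $b=\kappa(t)$ and $a=\rho\kappa(t)$.

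Relabel the instrument as $\theta=1/(1+\lambda z)$, and put $\tau=t+\pi_0/\lambda$. Then $v=\theta\tau-\pi_0/\lambda$, and $\tau\neq0$ on a regular box. Solving \eqref{eq:E} and \eqref{eq:marg} for $\delta$ gives
\[
\delta(\theta)=\frac{\tau\,\{\mu+\kappa(\theta\tau-\pi_0/\lambda)\}}{\theta-\kappa}
-\frac{\kappa}{\theta(\theta-\kappa)}-\frac{\tau\kappa'}{(\theta-\kappa)^2}.
\]
For each $t$, the right side is a rational function of $\theta$. These functions agree on an interval, so they are all the same rational function. Its limit as $\theta\to\infty$ is $\kappa\tau^2$, which must therefore be constant in $t$.

If this constant were nonzero, then $\kappa\neq0$ and $\kappa'\neq0$. The rational function would have a double pole at $\kappa(t)$ for every $t$ in an interval, and hence infinitely many poles. Thus $\kappa=0$ and $a=0$.

Now suppose that $\lambda=0$. For $k>1$, define
\begin{gather*}
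\tilde v=t-k\pi_0z,\qquad \tilde u=u-\rho(1-1/k)\,t,\\
\tilde f_Z\propto f_Z\,e^{(k-1)\pi_0^2z^2/2},\qquad \tilde s=s\,e^{-(1-1/k)t^2/2}.
\end{gather*}
Let $\tilde V\sim N(0,k)$, and let $\tilde U$ given $\tilde V$ be $N(\rho\tilde V/k,\,1-\rho^2)$. The density $\tilde f_Z$ exists because $Z$ is bounded, and $\tilde s\le1$. Expanding the squares shows that the observed density of $(Z,T)$ is unchanged. Since $\tilde u-\rho\tilde v/k=u-\rho v$, the distribution of $Y$ given $(T,Z)$ is also unchanged. But $\tilde\beta=\beta+\rho(1-1/k)/u_y\neq\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:discrete}]
Label the instrument values $j=1,\dots,J$, and let $s$ vanish outside $(-K,K)$. Take any $\tilde g$ satisfying M2, with inverse $\tilde u$, and set $\tilde v(t,j)=t-4Kj$. For $|t|<2K$, define $f^*$ by
\[
f^*\big(\tilde u(t,y),\,t-4Kj\big)\,\tilde u_y=f\big(u(t,y),v(t,j)\big)\,u_y\,v_t(t,j).
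\]
This defines a smooth, positive, integrable function on $J$ disjoint strips. Use smooth cutoffs to join it to a normal density, leaving it unchanged where $|t|\le K$. Normalize the result to obtain $\tilde f$. With the same instrument distribution and the same $s$, this model has the same observed distribution as the true one.
\end{proof}

\end{document}
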